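# SYMMETRY AND THE SHAPE OF CONVERGENCE FOR MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

Consider finite reversible Markov chains whose mixing time is of larger order than the inverse of the absolute spectral gap. We determine, at several levels of symmetry, which curves $D(s)$ can be the limit of the variation distance to stationarity. For transitive chains they are exactly the limiting probabilities that a random word avoids a symmetric list of patterns. In particular $sD(s)/(1-D(s))$ is nonincreasing, so convergence cannot pause at an intermediate height. For conjugation-invariant walks on groups they are exactly the curves with $D(s)^{1/s}$ nonincreasing. If, in addition, no invariant configuration of at most $k$ steps has an expected count of order one at the mixing time, they are exactly the curves with $D(s)^{1/s^{k+1}}$ nonincreasing. Conjugacy class walks satisfy this condition with $k=1$, and if it holds for every $k$ there is cutoff. The restrictions hold for all degrees. The examples which attain the curves have unbounded degree.

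## 1. Introduction.

**A. *Basic notation.*** Let $P$ be an irreducible Markov chain on a finite set $X$, reversible with respect to $\pi$. Write $\beta_*$ for the norm of $P$ on the mean zero functions in $L^2(\pi)$, and put
$$d(t)=\max_x\|P^t(x,\cdot)-\pi\|_{\rm Var},\qquad \tau(\delta)=\min\{t:d(t)\le\delta\}.$$
Then
$$\beta_*^t\le 2d(t)\le \beta_*^t\,(\min\pi)^{-1/2}.\tag{1.1}$$
The lower bound comes from an eigenfunction. The upper bound is Proposition 3 of Diaconis and Stroock (1991), who estimate $\beta_*$ by geometry. They observe that symmetry improves such estimates, and they ask how much symmetry is needed and how eigenvalue methods relate to stationary times. This paper takes up these questions for the whole curve $d(t)$, whose shape (1.1) leaves open.

A *profile* is a nonincreasing, right continuous function $D:[0,\infty)\to[0,1]$ with $D(0)=1$ and $D(\infty)=0$. A sequence of chains *has profile $D$ on the scale $T_n$* if
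$$T_n(1-\beta_{*,n})\to\infty\quad\text{and}\quad d_n(\lfloor sT_n\rfloor)\to D(s)\tag{1.2}$$
at every continuity point $s>0$. The index $n$ is usually dropped. When $T=\tau(1/4)$, the first requirement is Peres's *product condition*, and *cutoff* means that $D=1_{[0,1)}$.

Without symmetry there is only one restriction.

**PROPOSITION 1.** *A profile $D$ occurs for a sequence of reversible chains if and only if $D(s+t)\le D(s)D(t)$ for all $s,t$.*

PROOF. Write $P^s(x,\cdot)-\pi=a(\rho-\rho')$, where $\rho,\rho'$ are probabilities, $a\le d(s)$ and $a\rho'\le\pi$. Since $a\rho'$ has density at most 1,
$$\|P^{s+t}(x,\cdot)-\pi\|_{\rm Var}\le a\|\rho P^t-\pi\|_{\rm Var}+a\|\rho'P^t-\pi\|_{\rm Var}\le d(s)d(t)+\beta_*^t .$$
Now pass to the limit. The converse is Example 2.1. □

The same inequality and Helly's theorem show that, under the product condition, every subsequence has a further subsequence with a profile on the scale $\tau(1/4)$.

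**B. *Transitive chains.*** A chain is *transitive* if a group $G$ acts transitively on $X$ and preserves $P$. If $K$ is the stabilizer of a point $o$, then $\nu(g)=P(o,go)/|K|$ is a symmetric probability on $G$, and $\nu^{*t}(g)=P^t(o,go)/|K|$ for $t\ge1$. The random walk on $G$ with steps $\nu$ has the same $d(t)$ and so, by (1.1), the same $\beta_*$. It is therefore enough to study symmetric walks on groups.

Choose an integer $u\ge1$ and $\varepsilon\in(0,1)$ with $\beta_*^u\le\varepsilon$, and let
$$A_t=\{g:|G|\,\nu^{*t}(g)>1/\varepsilon\},\qquad p(t)=\nu^{*t}(A_t).$$
A product of $t$ steps should be thought of as unmixed when it lies in $A_t$. The next lemma says that a product with a mixed factor is mixed.

**LEMMA 1.** *For all $t$,*
$$d(t+u)-\sqrt\varepsilon\le p(t)\le d(t)+\varepsilon.\tag{1.3}$$
*If $Y,Z,Z'$ are independent with laws $\nu^{*t},\nu^{*a},\nu^{*a'}$, and $a+a'\ge u$, then*
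$$\mathbb P\{Y\notin A_t,\ ZYZ'\in A_{t+a+a'}\}\le2\varepsilon.\tag{1.4}$$

PROOF. Every $A_t$ has $\pi(A_t)\le\varepsilon$, which gives the upper bound in (1.3). Let $h$ be the density, with respect to $\pi$, of the restriction of $\nu^{*t}$ to the complement of $A_t$. It has mean $1-p(t)$, and $\|h\|_2\le\varepsilon^{-1/2}$. Convolution with $\nu$ on either side contracts mean zero functions by $\beta_*$. Hence $h'=\nu^{*a}*h*\nu^{*a'}$ satisfies
$$\|h'-(1-p(t))\|_2\le\sqrt\varepsilon .$$
The density of $\nu^{*(t+a+a')}$ is at least $h'$, which gives the lower bound in (1.3). The left side of (1.4) is the integral of $h'$ over a set of measure at most $\varepsilon$. By Cauchy–Schwarz it is at most $2\varepsilon$. □

For a sequence satisfying (1.2) we always take
$$u=\Big\lceil\sqrt{T/(1-\beta_*)}\Big\rceil,\qquad\varepsilon=e^{-u(1-\beta_*)}.\tag{1.5}$$
Then $T/u\to\infty$ and $\varepsilon\le e^{-T/u}$.

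Let $\Sigma$ be a finite alphabet with a probability $\mu$ and an involution $a\mapsto\bar a$ which preserves $\mu$. For a word $w$, form $\bar w$ by reversing $w$ and barring each letter. A *factor* of $w$ is a string of consecutive letters. Call a nonempty set $\mathcal L$ of words a *hereditary language* if, along with $w$, it contains $\bar w$ and every factor of $w$. Thus $\mathcal L$ consists of the words which avoid a symmetric list of patterns. Its *survival function* $q(l)$ is the probability that $l$ independent letters with law $\mu$ form a word of $\mathcal L$.

**PROPOSITION 2.** *A profile $D$ occurs for a sequence of transitive reversible chains if and only if there are hereditary languages and numbers $m_n\to\infty$ with $q_n(\lfloor sm_n\rfloor)\to D(s)$ at every continuity point $s>0$.*

PROOF. Given a walk on a group, take $\Sigma=G$, $\mu=\nu^{*u}$ and $\bar g=g^{-1}$. Put a word in $\mathcal L$ if, for each $j\ge1$, every factor of length $j$ has its product in $A_{ju}$. This language is hereditary because $A_t=A_t^{-1}$. Applying (1.4) to each proper factor gives
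$$p(lu)-2l^2\varepsilon\le q(l)\le p(lu).$$
With $m=T/u$, the convergence follows from (1.3) and (1.5). The converse is Example 2.2. □

**COROLLARY 1.** *If transitive reversible chains have profile $D$, then $sD(s)/(1-D(s))$ is nonincreasing on $(0,\infty)$, with the value $\infty$ allowed. In particular $D$ is strictly decreasing wherever $0<D<1$.*

PROOF. Take $2l$ independent letters. For $0\le i\le l$, let $W_i$ be the word in positions $i+1,\dots,i+l$. The words $W_0$ and $W_l$ are independent. Hence, with $q=q(l)$,
$$q(1-q)=\mathbb P\{W_0\in\mathcal L,\ W_l\notin\mathcal L\}\le l\,\mathbb P\{W_0\in\mathcal L,\ W_1\notin\mathcal L\}\le l\,(q-q(l+1)).$$
If $q<1$, it follows that
$$\frac{q(l+1)}{1-q(l+1)}\le\frac q{1-q}\cdot\frac{l-1+q}{l+q}\le\frac q{1-q}\cdot\frac l{l+1}.$$
Thus $lq(l)/(1-q(l))$ is nonincreasing, and this passes to the limit. □

REMARK 1.1. The sequence $W_0,\dots,W_l$ is a canonical path in the de Bruijn graph of words. The first display is the usual path bound for the Cheeger constant, applied to the steps of the walk instead of its states.

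REMARK 1.2. Aldous's example of the product condition without cutoff has a profile with two drops and a plateau between them; see Hermon, Lacoin and Peres (2016). By Corollary 1, this shape has no transitive version.

REMARK 1.3. The first appearance of a forbidden pattern is a stopping time whose tail is asymptotically $d(t)$. The strong uniform times of Aldous and Diaconis (1987) measure separation instead. The eigenvalue hypothesis yields a rule which measures variation distance and does not depend on when the walk was started.

**C. *Conjugation-invariant walks.*** Suppose now that $\nu$ is symmetric and constant on conjugacy classes. This includes every symmetric walk on an abelian group. Call a subset of $G^j$, or a function on $G^j$, *invariant* if it is preserved by the diagonal action of every automorphism of $G$ which preserves $\nu$. For $k\ge0$, consider the following condition on a sequence of walks with scale $T_n$:

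$(S_k)$  For $1\le j\le k$ and any invariant sets $R_n\subseteq G_n^j$, the numbers $T_n^j\,\nu_n^{\otimes j}(R_n)$ have no limit point in $(0,\infty)$.

Up to a constant factor, this number is the expected count of $j$-tuples from $R_n$ among the first $T_n$ steps. Condition $(S_0)$ is empty. More symmetry means fewer invariant sets, and so makes $(S_k)$ easier to satisfy. The main result is the following classification.

**PROPOSITION 3.** *Fix an integer $k\ge0$. A profile $D$ occurs for a sequence of symmetric conjugation-invariant walks satisfying $(S_k)$ if and only if*
$$D(s)^{1/s^{k+1}}\ \text{is nonincreasing on }(0,\infty).\tag{1.6}$$
*Every such profile occurs on the groups $\mathbb Z_2^N$. For $k\ge1$ it occurs for simple random walk on Cayley graphs of these groups whose automorphisms act transitively on directed edges.*

Necessity is proved in Section 3 and sufficiency in Example 2.4.

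**COROLLARY 2.** *Let $\nu_n$ be uniform on $C_n\cup C_n^{-1}$ for a conjugacy class $C_n$ generating $G_n$, possibly with a fixed holding probability added. Assume the product condition. Then every subsequential profile on the scale $\tau(1/4)$ has $D(s)^{1/s^2}$ nonincreasing, and for fixed $0<\delta<1/4$,*
$$\limsup_n\frac{\tau_n(\delta)}{\tau_n(1/4)}\le\left(\frac{\log(1/\delta)}{\log4}\right)^{1/2}.$$

PROOF. An invariant subset of $G$ is a union of conjugacy classes, so its mass is zero or bounded below. Since $T\to\infty$, condition $(S_1)$ holds. From $D(1)\le1/4$ and (1.6) we get $D(s)\le4^{-s^2}$ for $s\ge1$. □

For general chains the square root cannot be inserted, as the profile $4^{-s}$ shows.

**COROLLARY 3.** *If symmetric conjugation-invariant walks satisfy the product condition, and satisfy $(S_k)$ for every $k$ with $T=\tau(1/4)$, then they have cutoff.*

PROOF. A subsequential profile satisfies (1.6) for every $k$. If $0<D(s)<1$, then $D(t)=0$ for all $t>s$, which contradicts right continuity. So $D=1_{[0,1)}$. □

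**D. *Related work.*** Peres proposed the product condition as a criterion for cutoff. It is the right criterion in $L^p$ for $p>1$ [Chen and Saloff-Coste (2008)] and for birth and death chains [Ding, Lubetzky and Peres (2010)]. The latter result covers distance transitive graphs. Examples of Aldous and of Pak show that it fails in general. Pak's example has an exponential profile and can be built on a group. Blachar, Hermon and Salez (2026) give abelian Cayley graphs on which it fails.

Basu, Hermon and Peres (2017) characterize cutoff for reversible chains through hitting times. Salez (2024) proves cutoff for nonnegatively curved chains, including conjugation-invariant walks, when the product condition is strengthened by a factor depending on the degree. Salez (2025) surveys this approach, and Pedrotti and Salez (2026) give a local form of the condition. Teyssier (2025) shows that general chains can have any shape inside a cutoff window. The question here is different: which shapes does symmetry allow on the scale of the mixing time, under the product condition alone?

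Two limitations should be stated. The constructions in Section 2 have large degree, so the profiles of bounded degree graphs are restricted here but not classified. In particular, we do not decide Peres's conjecture that transitive expanders have cutoff [see Lubetzky and Peres (2016)], although Corollary 1 applies to any counterexample. Also, we do not show that every profile allowed by Corollary 2 comes from a single conjugacy class.

## 2. Examples.

This section proves the converse halves of Propositions 1–3 and illustrates their use.

**EXAMPLE 2.1 (A ladder).** Let $D$ be a submultiplicative profile and $T$ an integer. Put $a_i=D(i/T)$ for $i\le T^2$ and $a_i=0$ afterwards. Let $N$ be the last index with $a_N>0$. On $\{0,\dots,N,\infty\}$, take the walk with conductances
$$c(i,i+1)=M^i\frac{a_{i+1}}{a_i},\qquad c(i,\infty)=M^i\Big(1-\frac{a_{i+1}}{a_i}\Big),\qquad c(\infty,\infty)=M^{N+1}.$$
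As $M\to\infty$, it converges to the chain which moves from $i$ to $i+1$ with probability $a_{i+1}/a_i$ and is otherwise absorbed at $\infty$. Thus $\pi\to\delta_\infty$, $\beta_*\to0$ and $d(t)\to\max_{i\le N}a_{i+t}/a_i=a_t$. Letting $T\to\infty$, with $M$ growing fast enough, completes Proposition 1.

**EXAMPLE 2.2 (Permutations which read words).** Fix a hereditary language, an integer $N$ and $\delta\in(0,1)$. We construct a symmetric walk on a symmetric group with
$$\beta_*\le\delta\qquad\text{and}\qquad|d(t)-q(t)|\le\delta\quad\text{for }1\le t\le N.\tag{2.1}$$
Applying this to the $n$th language, with $N\ge nm_n$ and $\delta\to0$, completes Proposition 2.

Delete the words longer than $N$. Give each letter an independent uniform tag $j\in\{\pm1,\dots,\pm M\}$, set $\overline{(a,j)}=(\bar a,-j)$, and let membership in $\mathcal L$ ignore tags. Call a word *reduced* if no letter is followed by its bar. A random word of length $t$ is reduced with probability at least $1-t/M$.

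Let $C$ be the set of pairs $(w,i)$, where $w\in\mathcal L$ is reduced and $0\le i\le|w|$. A letter $a$ defines a partial map of $C$ by
$$(w,i-1)\mapsto(w,i)\ \text{ if }w_i=a,\qquad(w,i)\mapsto(w,i-1)\ \text{ if }w_i=\bar a.$$
Because $w$ is reduced, this is a well defined partial injection, and its inverse is the map of $\bar a$. A reduced word $v$ moves a point in one direction only. Its composite map is therefore nonempty exactly when $v$ or $\bar v$ is a factor of some such $w$, that is, when $v\in\mathcal L$.

Add a set $B$ of further points. The *trace* of a permutation of $C\cup B$ is the partial map which records the points of $C$ sent into $C$, together with their images. For $|B|\ge|C|$, the permutations with a given trace form one double coset of ${\rm Sym}(B)$. To make a step, choose a letter, and then a uniform permutation whose trace is the map of that letter.

This step law is symmetric and constant on double cosets, and so are its convolution powers. Hence $d(t)$ is the variation distance between the laws of the trace under $\nu^{*t}$ and under $\pi$. Under $\pi$, the trace is empty with probability at least $1-|C|^2/|B|$. In one step, a given point of $B$ enters $C$ with probability at most $|C|/|B|$. So the trace after $t$ steps is the composite of the chosen partial maps, except with probability $t|C|^2/|B|$.

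As $|B|\to\infty$, then, $d(t)$ tends to the probability that the composite is nonempty. This is within $t/M$ of $q(t)$ for $t\le N$, and at most $t/M$ for $t=N+1$. By (1.1), both parts of (2.1) hold when $M$, and then $|B|$, are large.

**EXAMPLE 2.3 (Runs).** Take $\Sigma=\{0,1\}$ with $\mu(1)=\lambda/m$ and the trivial involution, and forbid $m$ consecutive zeros. As $m\to\infty$, the limit $D(s)$ is the probability that a Poisson process of rate $\lambda$ leaves no empty interval of length 1 in $[0,s]$. Thus
$$D(s)=1-e^{-\lambda}\big(1+\lambda(s-1)\big),\qquad1\le s\le2.$$
For small $\lambda$ we have $D(1)\sim\lambda$ and $D(3/2)\sim\lambda/2$, so $D(s)^{1/s}$ is not monotone. This profile occurs on groups, but never for conjugation-invariant walks.

**EXAMPLE 2.4 (Intersections of random sets).** Let $Z$ be a random subset of a finite set $W$. Its *lifetime* $\zeta$ is the number of independent copies needed to make their intersection empty. Let $V=\mathbb F_2^N$ and $G=V^W$. A step is a vector which vanishes on $Z$ and has independent uniform nonzero entries elsewhere.

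Allowing those entries to be uniform on all of $V$ changes a step by at most $|W|2^{-N}$ in variation. After this change, given the sets, a sum of steps is uniform on the vectors which vanish on their intersection. Hence
$$|d(t)-\mathbb P\{\zeta>t\}|\le(t+1)|W|2^{-N}.$$
A character with support $U\subseteq W$ has eigenvalue $\mathbb E(1-2^N)^{-|U\setminus Z|}$. Therefore
$$\beta_*\le\max_w\mathbb P\{w\in Z\}+(2^N-1)^{-1}.$$
We let $T\to\infty$ and take $N$ so large that $|W|2^{-N}\le2^{-T}$. Put $c=k+1$. Two kinds of random set are needed.

A *clock* with parameter $\sigma>0$ is a uniform affine hyperplane in $\mathbb F_2^r$, where $r=\lceil\sigma T\rceil$. The first $t$ normals are linearly dependent with probability at most $2^{t-r+1}$, and the intersection of $t$ hyperplanes has expected size $2^{r-t}$. So $\zeta/T\to\sigma$ in probability.

An *alarm* with parameter $\lambda>0$ has $\mathbb P\{\zeta>sT\}\to\exp(-\lambda s^c)$. For $c=1$, let $W$ be a point and let $Z$ be empty with probability $\lambda/T$. For $c\ge2$, let $W=\{1,\dots,c\}^L$ with $L^{c-1}\sim T^c/(\lambda c^c)$, and let $Z=\{w:w_a\ne r\}$ for a uniform pair $(a,r)$. The intersection is empty once some $a$ has appeared with all $c$ values of $r$. After a Poisson number of draws with mean $sT$, it is nonempty with probability
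$$\big(1-(1-e^{-sT/(cL)})^c\big)^L\to\exp(-\lambda s^c).$$
By monotonicity the same limit holds for $\lfloor sT\rfloor$ draws.

For independent random sets, a Cartesian product has the minimum of the lifetimes, and a disjoint union has the maximum. Take independent clocks $Z_0,\dots,Z_l$ with parameters $\sigma_i$ and alarms $Z'_1,\dots,Z'_l$ with parameters $\lambda_i$. Let
$$Z=Z_0\times\prod_{i=1}^l(Z_i\sqcup Z'_i).$$
The factor $Z_0$ gives $\beta_*\le\frac12+o(1)$, and the profile is
$$1_{\{s<\sigma_0\}}\exp\Big(-s^c\sum_{i\ge1:\ \sigma_i\le s}\lambda_i\Big).\tag{2.2}$$

We check $(S_k)$ for $k\ge1$. The affine groups of the clocks and the groups $S_c\wr S_L$ of the alarms permute $W$, and $GL(V)$ acts separately in each coordinate. These automorphisms preserve $\nu$ and are transitive on its support. So the walk is simple random walk on a Cayley graph which is transitive on directed edges.

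Now take $j\le k$ steps. Outside an event of probability exponentially small in $T$, the normals of each clock are linearly independent, and so are the nonzero entries in each coordinate. The orbit of the $j$-tuple is then determined by the pattern of coincidences among the pairs $(a,r)$ of each alarm. There are boundedly many patterns, and each has probability of order $T^{-ec/(c-1)}$ for an integer $e\ge0$. Since $c$ and $c-1$ are coprime, $ec/(c-1)\ne j$ for $1\le j<c$. This proves $(S_k)$.

Finally, (1.6) says that $D(s)=\exp(-s^c\Lambda(s))$, where $\Lambda$ is nondecreasing with values in $[0,\infty]$. So $D$ is a limit of profiles (2.2) at its continuity points. For the $n$th of these, take $T$ so large that the walk approximates it closely and no invariant set has $T^j\nu^{\otimes j}(R)\in[1/n,n]$ with $1\le j\le k$. This proves sufficiency in Proposition 3.

**EXAMPLE 2.5 (Steps with boundedly many indices).** Let $S_n$ act on $G_n$ by automorphisms. Suppose a step is the image of a uniform element of $\{1,\dots,n\}^r$ under an equivariant map, with $r$ fixed, and that its law is symmetric and conjugation-invariant. An invariant set of $j$-tuples pulls back to a union of boundedly many $S_n$-orbits, each of probability asymptotic to an integer power of $n$. By Corollary 3, the product condition implies cutoff provided that, for each rational $\alpha$, the ratio $\tau_n(1/4)/n^\alpha$ has no limit point in $(0,\infty)$. No rate of divergence is needed in the product condition.

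## 3. The inequality for conjugation-invariant walks.

**A. *Blocks of steps.*** Assume that the walks have profile $D$ and satisfy $(S_k)$. Fix a point $s$ at which $D$ is differentiable and $0<D(s)<1$. Put $\gamma=-sD'(s)$, which is positive by Corollary 1. We will prove
$$\gamma\ge(k+1)\,D(s)\log\frac1{D(s)}.\tag{3.1}$$
This implies (1.6). Indeed, $\log\log(1/D)$ is nondecreasing on the interval where $0<D<1$, so its increments are at least the integrals of its derivative. By (3.1), that derivative is at least $(k+1)/s$ almost everywhere.

Conjugation invariance enters through one observation. If $g_1,\dots,g_j$ are fixed and $Z_0,\dots,Z_j$ are independent products of steps, then
$$Z_0g_1Z_1\cdots g_jZ_j\quad\text{has the law of}\quad g_1\cdots g_j\,Z_0\cdots Z_j.\tag{3.2}$$
To see this, move each $Z_i$ to the right past the $g$'s, which conjugates it by a fixed element.

Fix an integer $m>k+1$. Until Section 3D, $o(1)$ refers to $n\to\infty$ with $m$ fixed. Put $b=\lfloor sT/m\rfloor$ and $t=mb$, so that $b\ge u$ for large $n$. Divide the steps $x_1,\dots,x_t$ into $m$ consecutive blocks of length $b$, with products $Y_1,\dots,Y_m$. For nonempty $S\subseteq[m]=\{1,\dots,m\}$, let
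$$C_S=\Big\{\prod_{i\in S}Y_i\in A_{|S|b}\Big\},\qquad B_S=\bigcap_{\varnothing\ne R\subseteq S}C_R,$$
with the product in increasing order. By (1.4) and (3.2),
$$\mathbb P(C_S\setminus B_S)\le2^{m+1}\varepsilon=o(1).$$

Write $B=B_{[m]}$, $B^i=B_{[m]\setminus\{i\}}$ and $E_i=B^i\setminus B$. Then $B\subseteq B^i$, and $\theta=\mathbb P(E_i)$ does not depend on $i$. By (1.3), $\mathbb P(B)\to D(s)$, and the limit points of $\mathbb P(B^i)$ lie between the one-sided limits of $D$ at $s-s/m$. Therefore
$$\lim_{m\to\infty}\limsup_{n\to\infty}|m\theta-\gamma|=0.\tag{3.3}$$

**B. *Terms of low order.*** Any function $f$ of the steps has an orthogonal (Hoeffding) decomposition
$$f=\sum_{U\subseteq[t]}f_U,\qquad f_U=\sum_{V\subseteq U}(-1)^{|U\setminus V|}\,\mathbb E[f\mid x_V].$$
The term $f_U$ depends only on $x_U$ and has mean zero in each of these variables. We also use Bonami's inequality: a multilinear polynomial $Z$ of degree at most $k$ in independent uniform signs satisfies $\mathbb EZ^4\le9^k(\mathbb EZ^2)^2$. For both, see O'Donnell (2014), Chapters 8 and 9.

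Fix $i$. Let $F$ and $F'$ be the indicators of $C_{[m]}$ and $C_{[m]\setminus\{i\}}$, and put $g=F'-F$. Then $g=1_{E_i}$ outside an event of probability $o(1)$.

**LEMMA 2.** *Let $k\ge1$. The sum of $\|g_U\|_2^2$ over the sets $U$ which meet fewer than $k$ blocks other than the $i$th is at most*
$$3^k\theta^{3/2}+c_km^{-2}+o(1),$$
*where $c_k$ depends only on $k$.*

PROOF. *Kernels.* By (3.2), $\mathbb E[F\mid x_V]$ depends only on $|V|$ and the ordered product of $x_V$. Hence $F_U=f_j(x_U)$ whenever $|U|=j$, for a single function $f_j$ on $G^j$. This function is invariant because $A_t$ is. In the same way, $F'_U=f'_j(x_U)$ if $U$ misses block $i$, and $F'_U=0$ otherwise.

Give each variable the measure $t\nu$. A *partial norm* of a function is its $L^2$ norm in some of its variables, possibly none or all, regarded as a function of the others. We claim that the partial norms of $f_j$, for $j\le k$, are bounded by a constant depending only on $k$.

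Suppose that $v$ specified arguments of $f_j$ are held fixed. Choose a set $V\subseteq[t]$ of $v$ positions which cut $[t]$ into nearly equal parts, and give the steps $x_V$ the fixed values. If $\mathbb E_a$ denotes averaging over $x_a$, then
$$\sum_{U\supseteq V}F_U=\prod_{a\in V}(1-\mathbb E_a)F$$
is bounded by $2^k$. Its terms are orthogonal as functions of the remaining steps. At least a constant times $t^{j-v}$ of the sets $U$ have size $j$ and contain $V$ in the specified relative position. This proves the claim.

The same argument applies to $f'_j$. So the invariant functions $\phi_j=|f_j|+|f'_j|$, $j\le k$, have all partial norms at most some $M=M(k)$. Also $|g_U|\le\phi_{|U|}(x_U)$.

*Integrals of products.* Consider a product of $r$ nonnegative functions, each with partial norms at most $M$, in which every variable occurs in at least two factors. Its integral is at most $M^r$. Indeed, apply Cauchy–Schwarz in turn to each variable which occurs exactly twice. This replaces every factor by a partial norm, and each remaining variable occurs at least three times. Bound one factor by $M$ and use induction on $r$.

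Suppose that the product consists of four of the $\phi_j$, and that some variable occurs at least three times. Then the integral is $o(1)$. To see this, note that after the Cauchy–Schwarz step one factor is an invariant function $h$ of $v$ variables, with $1\le v\le k$. For $\delta>0$, the invariant set $R=\{h>\delta\}$ has $t^v\nu^{\otimes v}(R)\le M^2/\delta^2$. By $(S_k)$, this bounded quantity tends to zero. Now use $h\le\delta+M1_R$, and in the second term integrate the variables of $h$ last. The integral is at most
$$\delta M^3+M^4t^v\nu^{\otimes v}(R),$$
and $\delta$ is arbitrary.

*Sets of size at most $k$.* Put $Z=\sum_{|U|\le k}g_U$, and expand $\mathbb EZ^4$ over quadruples $U_1,\dots,U_4$. A term vanishes if some index lies in exactly one of the four sets. Among the other terms, first take those in which some index lies in three or more sets, and group them by the relative positions of the sets within their union. There are boundedly many patterns, and a pattern with $v$ indices occurs at most $t^v$ times. By the last paragraph, these terms total $o(1)$.

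In each remaining term every index occurs exactly twice, so the term is at most $\prod_r\|g_{U_r}\|_2$ in absolute value. The sum of these products is at most the fourth moment of the polynomial in independent signs with coefficients $\|g_U\|_2$, $|U|\le k$. Thus
$$\mathbb EZ^4\le9^k(\mathbb EZ^2)^2+o(1).$$
By Hölder's inequality, $\mathbb EZ^2=\mathbb E[gZ]\le(\theta+o(1))^{3/4}\|Z\|_4$. Together these give
$$\mathbb EZ^2\le3^k\theta^{3/2}+o(1).$$

*Larger sets.* A set counted in the lemma lies in one of at most $m^{k-1}$ unions of $k$ blocks. For $j>k$, a given union contains at most a fraction $(k/m)^{k+1}$ of the $j$-subsets of $[t]$. Since $\|F_U\|_2$ depends only on $|U|$ and $\|F\|_2\le1$, the sum of $\|F_U\|_2^2$ over these sets is at most $k^{k+1}m^{-2}$. The same reasoning applies to $F'$ with $m-1$ blocks. This completes the proof. □

**C. *Predicting a rare event.*** The next lemma concerns independent variables only. It turns a second moment bound into a probability bound with no loss in the constant.

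Let $E$ be an event of positive probability determined by finitely many independent variables, one of which is called the *root*. Give the others independent uniform labels in $[0,1]$. For $I\subseteq[0,1]$, let $\mathcal F_I$ be generated by all labels, the root, and the variables with label in $I$. Put
$$e_I=\mathbb P(E\mid\mathcal F_I),\qquad Q=\mathbb P(\,\cdot\mid E).$$

**LEMMA 3.** *Fix an integer $k\ge0$. Suppose that a sequence of such events satisfies $\limsup\mathbb E_Q\,e_{[0,\rho]}\le\rho^k$ for every $\rho\in[0,1]$. Then, for every $\rho\in[0,1]$ and $\eta>0$,*
$$\limsup Q\{e_{[0,\rho]}\ge\eta\}\le\rho^k .$$

PROOF. We may assume $k\ge1$. For $I\subseteq I'$, conditioning on $\mathcal F_{I'}$ gives
$$\mathbb E_Q[e_I/e_{I'}]\le1.\tag{3.4}$$
For arbitrary $I,I'$, put $J=I\cap I'$. Independence gives $\mathbb E[e_{I'}\mid\mathcal F_I]=e_J$. So for any nonnegative $\mathcal F_I$-measurable $\psi$,
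$$\mathbb E_Q\Big[\psi\,\frac{e_Ie_{I'}}{e_J}\Big]\le\frac1{\mathbb P(E)}\,\mathbb E\Big[\psi\,\frac{e_Ie_{I'}}{e_J};\ e_J>0\Big]\le\mathbb E_Q\psi.\tag{3.5}$$

Fix $\rho$ and $\eta$, and pass to a subsequence which attains the upper limit in question. Refine it so that the $e_I$ converge jointly in law under $Q$, where $I$ runs over $[0,\rho]$ and the finite unions of rational intervals. From now on $Q$ and $e_I$ refer to the limit. It suffices to prove $Q\{e_{[0,\rho]}>0\}\le\rho^k$.

Inequalities (3.4) and (3.5) persist when $\psi$ is a nonnegative Borel function of finitely many $e_U$ with $U\subseteq I$, under the convention $0/0=0$. To check this, add $\delta$ to the denominator and pass to the limit for continuous $\psi$. This compares two measures, so it extends to Borel $\psi$. Then let $\delta\to0$.

Cut $[0,1]$ into an even number $L$ of equal cells. By (3.4) and (3.5), the unions $I$ of cells with $e_I>0$ are almost surely closed under enlargement and intersection. They include $[0,1]$. So they are exactly the unions containing a certain random set $K$ of cells. The joint law of the $e_I$ is invariant under permutations of the cells. Covering $[0,\rho]$ by $\lceil\rho L\rceil$ cells gives
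$$Q\{e_{[0,\rho]}>0\}\le(\rho+1/L)^k+Q\{|K|<k\}.$$
It remains to show that the last term tends to zero as $L\to\infty$.

Fix $\delta>0$. For each set $J$ of fewer than $k$ cells, choose sets $I,I'$ of $L/2$ cells with $I\cap I'=J$. If $K=J$, one of three things happens.

(i) $e_J\ge\delta^3$. By the hypothesis and Markov's inequality, the probabilities of these events sum over $J$ to at most $\delta^{-3}kL^{k-1}(k/L)^k$. This tends to zero.

(ii) $e_J<\delta^3$, while $e_I\ge\delta$ and $e_{I'}\ge\delta$. The event $\{K=J\}$ is determined by the $e_U$ with $U\subseteq I$, so its indicator may be used as $\psi$ in (3.5). This case therefore has probability at most $\delta\,Q\{K=J\}$, and the sum over $J$ is at most $\delta$.

(iii) $e_I<\delta$ or $e_{I'}<\delta$. The probability $Q\{K=J,\ e_I<\delta\}$ is the same for all sets $I\supseteq J$ of $L/2$ cells. For large $L$, a uniform set of $L/2$ cells contains $J$ with probability at least $3^{-k}$. Averaging over that set shows that the sum over $J$ is at most
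$$2\cdot3^k\,Q\{0<e_{[0,1/2]}<\delta\}.$$

The bounds in (ii) and (iii) do not depend on $L$ and tend to zero with $\delta$. □

**D. *Proof of (3.1).*** Take $E=E_i$, with the block products as variables and $Y_i$ as root. Then $\theta\,\mathbb E_Qe_{[0,\rho]}=\mathbb E\,e_{[0,\rho]}^2$. If $U$ meets $j$ blocks other than the root, the term $g_U$ survives conditioning on $\mathcal F_{[0,\rho]}$ with probability $\rho^j$, and otherwise it is annihilated. For $k\ge1$, Lemma 2 gives
$$\theta\,\mathbb E_Qe_{[0,\rho]}\le\rho^k\theta+3^k\theta^{3/2}+c_km^{-2}+o(1),$$
uniformly in $i$ and $\rho$.

Now let $m=m_n\to\infty$ so slowly that the last error is at most $m^{-2}$, that $\mathbb P(B)\to D(s)$, and that $m\theta\to\gamma$. This is possible by (3.3). Since $\gamma>0$, the hypothesis of Lemma 3 holds for any choice of $i=i_n$. For $k=0$ it holds trivially.

For a positive random variable $h$, write ${\rm Ent}(h)=\mathbb E[h\log h]-\mathbb Eh\log\mathbb Eh$. For every constant $a>0$,
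$${\rm Ent}(h)\le\mathbb E[h\log(h/a)-h+a]\le\mathbb E(h-a)^2/a.\tag{3.6}$$

Fix $\eta>0$ and put $h=\eta+1_B$. Give all $m$ blocks independent uniform labels, and reveal the blocks in the order of their labels. Then ${\rm Ent}(h)$ is the sum over $i$ of the expected conditional entropy, given $Y_I$, of $\mathbb E[h\mid Y_I,Y_i]$. Here $I$ is the set of blocks preceding $i$.

Suppose that block $i$ has label $\rho$. Since $B^i$ does not involve $Y_i$,
$$\mathbb E[h\mid Y_I,Y_i]=a-e,\qquad a=\eta+\mathbb P(B^i\mid Y_I),\qquad e=\mathbb P(E_i\mid Y_I,Y_i).$$
Thus $e$ is the variable $e_{[0,\rho]}$ for the event $E_i$. Let $Q_i=\mathbb P(\,\cdot\mid E_i)$. We have $e\le a$ and $a\ge\eta$. By (3.6), applied conditionally on $Y_I$, the contribution of block $i$ is at most
$$\mathbb E[e^2/a]=\theta\,\mathbb E_{Q_i}[e/a]\le\theta\big(\eta+Q_i\{e_{[0,\rho]}\ge\eta^2\}\big).$$
Integrating over $\rho$ and summing over $i$,
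$${\rm Ent}(\eta+1_B)\le m\theta\Big(\eta+\max_i\int_0^1Q_i\{e_{[0,\rho]}\ge\eta^2\}\,d\rho\Big).$$
By Lemma 3 and Fatou's lemma, the upper limit of the right side is at most
$$\gamma\Big(\eta+\int_0^1\rho^k\,d\rho\Big)=\gamma\Big(\eta+\frac1{k+1}\Big).$$
As $n\to\infty$ and then $\eta\to0$, the left side tends to $D(s)\log(1/D(s))$. This proves (3.1), and with it Proposition 3. □

HISTORICAL REMARK. Truncating a density before applying the spectral gap, as in (1.3), is standard in work on cutoff; see Salez (2025). Once mixing has been expressed as a monotone event, the case $k=0$ of (1.6) is a form of the threshold inequality of Bollobás and Thomason (1987). The same class of curves was identified by Birnbaum, Esary and Marshall (1966) as the lifetime laws of monotone systems with exponential components, and their limits. For $k=0$, Example 2.4 is an iteration of Pak's construction.

The principle that a coarse threshold needs a local cause is due to Friedgut (1999) and to Bourgain, in the appendix to that paper. The use of a fourth moment against a small set in Lemma 2 follows Kahn, Kalai and Linial (1988), and the bound itself is close to the global hypercontractivity of Keevash, Lifshitz, Long and Minzer (2024). Lemma 3 supplies the exact exponent.
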